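\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sec{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Buying Data with Leverage Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized ridge leverage scores have been proposed as a way to divide a payout among datapoints.
We ask which dataset sellers will produce once they know that they are paid this way.
When marginal costs are constant, the equilibrium dataset is at least as good, under the D-criterion, as any information matrix that a planner who knows all costs could secure with the same budget against the loss of any one seller.
The factor in this guarantee is exactly $1$, in every dimension and for every ridge parameter.
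For general convex costs the sharp factor is $1/2$.
At an $\eps$-equilibrium the loss is $O(\sqrt{(k+1)\eps})$, where $k$ is the statistical dimension, and this order is optimal.
Equilibria exist, and no-regret sellers reach approximate ones.
Finally, we show that normalized ridge leverage is the only continuous valuation of datapoints that achieves the factor $1$.
\end{abstract}

Data valuation usually starts from a fixed dataset and asks what each point deserves~\cite{gz}.
Mendoza-Smith~\cite{ms} proposes normalized ridge leverage as an answer.
That paper motivates the normalization by payouts in data markets, gives up Shapley's linearity axiom, and relates the scores to marginal gains in optimal design.
In a market, however, the dataset is not fixed: sellers choose what to collect after the payment rule is announced.
To our knowledge, the game that leverage payments create has not been studied beyond dimension one.
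There it is Tullock's proportional contest~\cite{tullock}, whose equilibrium is unique~\cite{so} and has a closed form for linear costs~\cite{hr}.

Experimental design with strategic agents has been studied under other rules.
Horel, Ioannidis and Muthukrishnan~\cite{him} give an approximately truthful, budget-feasible auction for sellers of single points.
It approximates the optimal \emph{logarithm} of the determinant within a factor of about $12.98$.
When agents care about the fitted model rather than about payments, equilibria are related to optimal designs under linear costs~\cite{rglm,hkj}.
The mechanisms of~\cite{hkj} for unequal costs are built from a target design that the principal must compute.
We use a weaker solution concept and benchmark than~\cite{him}, so the results are not formally comparable.
In exchange we bound the determinant itself with no loss, sellers may have arbitrary menus, and the buyer needs no knowledge of menus or costs.

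We make three contributions:
(i) we prove sharp bounds on the quality of the data supplied at exact and approximate equilibria;
(ii) we show that equilibria exist, determine each seller's Gram matrix when the ridge is positive, and can be learned; and
(iii) we show that the quality guarantee characterizes normalized ridge leverage, so that an incentive property can replace the abandoned axiom.
From~\cite{ms} we use only the definition of the score.

\section{Leverage scores as payments for data}

\paragraph{The leverage market}
A \emph{dataset} $\mu$ is a finite set of nonzero points of $\R^d$ with positive weights $\mu(x)$.
A weight is a number of replicates, or a precision, and need not be an integer.
Fix $\lambda\ge0$ and put
\begin{equation}\label{eq:score}
G=\sum_x\mu(x)xx^\top,\quad A=\lambda I+G,\quad k=\Tr(A^{-1}G),\quad
v_\lambda(x,\mu)=\frac{x^\top A^{-1}x}{k}.
\end{equation}
This is the score of~\cite{ms}.
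For $\lambda=0$, we define $k$ and the scores of the points of $\mu$ as their limits when $\lambda\downarrow0$.

There are $n$ sellers.
Seller $i$ has a finite menu of \emph{experiments}, each of which is a nonempty dataset, for example a single point.
She chooses a vector of intensities $w_i\in W_i$ and supplies the corresponding weighted sum of her experiments.
Its Gram matrix $G_i=G_i(w_i)$ is linear in $w_i$.
The set $W_i$ is a closed convex subset of the nonnegative orthant and contains $0$.
Her cost $c_i(w_i)$ is continuous and convex, zero at $0$ and positive elsewhere.
The market is \emph{linear} if every $W_i$ is the whole orthant and every $c_i$ is linear.

The buyer pools the data, so that $G=\sum_iG_i$, and divides a budget of $1$ according to~\eqref{eq:score}.
The payment and payoff of seller $i$ are
\[
\pi_i(w)=\frac{\Tr(A^{-1}G_i)}{k},\qquad u_i(w)=\pi_i(w)-c_i(w_i),
\]
with $\pi_i(0)=0$.
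A profile $w$ is an \emph{$\eps$-equilibrium} if
\[
\sum_{i=1}^n\Big(\sup_{z_i\in W_i}u_i(z_i,w_{-i})-u_i(w)\Big)\le\eps .
\]
An \emph{equilibrium} is a $0$-equilibrium, that is, a pure Nash equilibrium.

\paragraph{A fault-tolerant benchmark}
A seller who is far cheaper than all her rivals keeps most of her advantage as profit (see Section~\ref{sec:examples}).
In the spirit of frugal mechanism design~\cite{at}, we therefore compare with plans that do not depend on any single seller.
Call a matrix $M\succeq0$ \emph{secured} if some profile $z$ satisfies
\begin{equation}\label{eq:secured}
\sum_jc_j(z_j)\le1\qquad\text{and}\qquad\sum_{j\ne i}G_j(z_j)\succeq M\quad\text{for every }i.
\end{equation}
Let $\Sec$ be the set of secured matrices.
The planner who chooses $z$ knows every menu and pays only production costs.

We assume throughout that any $n-1$ sellers can together supply data spanning $\R^d$.
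Averaging such profiles and scaling down shows that $\Sec$ then contains a positive definite matrix.
Our main result says that the market matches the planner.

\begin{theorem}[The market matches every fault-tolerant design]\label{th:main}
Let $w$ be an $\eps$-equilibrium, with $A$ and $k$ as in~\eqref{eq:score}. Put
\[
\alpha=\frac{1-2\sqrt{(5k+1)\eps}}{\beta},\qquad
\beta=\begin{cases}1&\text{in a linear market,}\\2+\eps&\text{otherwise.}\end{cases}
\]
If $\alpha>0$, then $k>0$, $A$ is invertible, and every $M\in\Sec$ satisfies
\begin{equation}\label{eq:main}
\alpha\Tr(A^{-1}M)\le k\qquad\text{and}\qquad\det A\ge\det(\lambda I+\alpha M).
\end{equation}
In particular, at an equilibrium $\alpha=1$ for linear costs and $\alpha=\frac12$ for convex costs.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
The reason for the factor $1$ is easiest to see at an equilibrium of a linear market with $\lambda=0$.
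Choose coordinates in which $A=I$, so that $\sum_iG_i=I$.
Seller $j$ does not want to add a small multiple of $z_j$, which means that $\Tr((I-G_j)G_j(z_j))\le d\,c_j(z_j)$.
Exchanging the order of summation gives
\[
\Tr M=\sum_i\Tr(G_iM)\le\sum_i\sum_{j\ne i}\Tr\big(G_iG_j(z_j)\big)
=\sum_j\Tr\big((I-G_j)G_j(z_j)\big)\le d .
\]
For $\eps>0$ derivatives are not enough.
The planner's matrices may be arbitrarily large relative to $A$, while payments are bounded.
Lemma~\ref{lem:matrix} deals with this without any condition number.

No payment rule can improve on the factor $1$.
If sellers may abstain and the total payout is at most $1$, then the total cost at an equilibrium is at most $1$.
With $n$ identical linear sellers, however, $(1-1/n)G$ is secured for every affordable $G$, and $n$ is arbitrary.
Section~\ref{sec:examples} shows that the factor $\frac12$ and the order of the loss in $\eps$ are sharp for leverage payments.

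\paragraph{Consequences for the buyer}
Consider an equilibrium of a linear market.
If an affordable plan $z$ has $G_i(z_i)\preceq\eta\sum_jG_j(z_j)$ for all $i$, with $\eta<1$, then it secures a $1-\eta$ fraction of its Gram matrix. Hence
\[
(\det A)^{1/d}\ge(1-\eta)\det\Big(\lambda I+\sum_jG_j(z_j)\Big)^{1/d}.
\]
The market is thus nearly D-optimal in the ordinary sense whenever some optimal design has no dominant supplier in any direction.

The trace bound controls prediction error.
For $\lambda>0$, take a prior $\theta\sim N(0,I/\lambda)$ and unit Gaussian label noise.
The ridge estimator then satisfies
\[
\E\,(\hat\theta-\theta)^\top M(\hat\theta-\theta)=\Tr(A^{-1}M)\le k\qquad\text{for all }M\in\Sec .
\]
For example, if $r\ge2$ sellers can sample a point $x$ at unit cost at most $c$, then $\frac{r-1}{rc}xx^\top\in\Sec$.
The posterior variance at $x$ is then at most $\frac r{r-1}kc$, whether or not anyone supplies $x$.

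The next result compares the market with an unrestricted planner, in terms of production cost.

\begin{proposition}[Production cost]\label{prop:cost}
Let $\lambda=0$ and let $w$ be an equilibrium of a linear market.
Every profile $z$ with $\sum_iG_i(z_i)\succeq A$ satisfies $\sum_ic_i(z_i)\ge\frac12\sum_ic_i(w_i)$.
\end{proposition}

See Appendix~\ref{app:cost}. This constant is also sharp.

\paragraph{Reaching equilibrium}
Payments are discontinuous at the empty dataset, and for $\lambda=0$ they can also jump where the rank changes.
The game is nevertheless well behaved.
Despite the normalization by $k$, a seller's payment is concave in her own data and convex in the data of her rivals.

\begin{theorem}[Existence, uniqueness and learning]\label{th:eq}
\leavevmode
\begin{enumerate}
\item[(a)] An equilibrium exists for every $\lambda\ge0$.
\item[(b)] For $\lambda>0$, all equilibria have the same matrices $G_1,\dots,G_n$.
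\item[(c)] Suppose that the market is run for $T$ separate rounds, with profiles $w^1,\dots,w^T$, and that seller $i$ has regret
$r_i=\sup_{z_i}\sum_t[u_i(z_i,w^t_{-i})-u_i(w^t)]$.
Then $\frac1T\sum_tw^t$ is an $\eps$-equilibrium with $\eps=\frac1T\sum_ir_i$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eq}.
Once the curvature is known, part (c) is the averaging argument of Even-Dar, Mansour and Nadav for socially concave games~\cite{emn}.
The average profile matters here because it describes all the data that the buyer has collected, divided by $T$.

A seller with $m$ experiments can achieve regret $O(\sqrt{mT\log T})$ by running continuous exponential weights on $\{c_i\le1\}$, where her payoff is concave and lies in $[-1,1]$~\cite{bubeck}.
She needs only her own menu and costs and the pooled Gram matrices of past rounds.
The guarantee of Theorem~\ref{th:main} is then approached at a rate that depends only on $n$, $d$ and the menu sizes.

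\paragraph{No other valuation works}
A \emph{valuation} assigns a price per unit weight $v(x,\mu)\ge0$ to each point $x$ of each dataset $\mu$, subject to $\sum_x\mu(x)v(x,\mu)\le1$.
We require $v$ to be continuous in the weights when the set of points is fixed.
Each seller is paid the total price of what she supplies.
We assume neither efficiency nor any invariance, and $v$ may depend on $\mu$ through more than its Gram matrix.

\begin{theorem}[Characterization of ridge leverage]\label{th:char}
Let $d\ge2$ and $\lambda\ge0$.
Suppose that every linear market paid according to a valuation $v$ has at least one equilibrium with $\det A\ge\det(\lambda I+M)$ for all $M\in\Sec$.
Then $v=v_\lambda$ on every dataset that spans $\R^d$.
\end{theorem}

By Theorems~\ref{th:main} and~\ref{th:eq}, $v_\lambda$ does have this property.
The proof, in Appendix~\ref{app:char}, combines the Kiefer--Wolfowitz optimality condition~\cite{kw} with a limit of many sellers.

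\section{Three exactly solvable markets}\label{sec:examples}

The following markets prove our sharpness claims. All have $\lambda=0$.

\paragraph{A lopsided duopoly}
Let $d=1$, and let two sellers offer the point $1$ at unit costs $\eta<1$ and $1$.
The first-order conditions give $(w_1,w_2)=(1,\eta)/(1+\eta)^2$, so $A=1/(1+\eta)$.
This is exactly the largest secured amount, whereas an unrestricted planner would obtain $1/\eta$.
The sellers spend $2\eta/(1+\eta)^2$, and seller $1$ could produce $A$ alone for $\eta/(1+\eta)$.
The ratio tends to $2$ as $\eta\to0$, so Proposition~\ref{prop:cost} is sharp.

\paragraph{A simplex}
Let $n=d+1$, and let seller $i$ offer, at unit cost $1$, the vertex $x_i$ of a regular simplex inscribed in the unit sphere.
Since $\sum_ix_ix_i^\top=\frac{d+1}dI$, the plan $z_i=1/(d+1)$ secures $M=I/(d(d+1))$.
For $\rho\in(0,1]$, let every seller play $a=\rho/(d+1)^2$. Then $A=\rho M$.

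The rivals of seller $i$ have a Gram matrix with eigenvector $x_i$ and eigenvalue $a/d$.
If she plays $t$, she is therefore paid $t/(a+dt)$, and her best payoff is $(1-\sqrt a)^2/d$.
The sum of all gains from deviating is
\[
(d+1)\Big[\frac{(1-\sqrt a)^2}{d}-\frac1{d+1}+a\Big]=\frac{(1-\sqrt\rho)^2}{d}.
\]
So for every $0\le\eps<1/d$ there is an $\eps$-equilibrium with $k=d$ and $A=(1-\sqrt{k\eps})^2M$.
A loss of order $\sqrt{k\eps}$ is unavoidable, and no positive guarantee holds at $\eps=1/k$.

\paragraph{Sellers with a cheap stock}
Let each of $n$ sellers have one experiment, with Gram matrix $I$ and cost
\[
c(t)=\tfrac1nt+\big(1-\tfrac1n\big)(t-a)_+,\qquad a=\frac{n-1}{n^2}.
\]
When all play $a$, the marginal payment is $(n-1)/(n^2a)=1$, which is a subgradient of $c$ at $a$.
Payoffs are concave, so this is an equilibrium, with $A=(1-\frac1n)I$.
The plan $z_i=\frac1n+(1-\frac1n)a$ costs $1$ and secures $\big(1+(1-\frac1n)^2\big)A$.
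Letting $n\to\infty$ shows that $\frac12$ is sharp for convex costs.

\section{Conclusion}

A buyer who divides a fixed budget by ridge leverage obtains, under linear costs, data as good as any fault-tolerant design that the budget could buy at cost.
No other continuous valuation has this property.
This justifies the score by the data it elicits, independently of any resemblance to the Shapley value.
Our model assumes divisible data, sellers who care only about profit, and a buyer who can verify features and weights.
We have not treated indivisible data, and we do not know whether another rule can beat the factor $\frac12$ for convex costs.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We need three lemmas.
For $B,C\succeq0$, let $p(B,C)$ be the payment of a seller with Gram matrix $B$ whose rivals have total Gram matrix $C$.

\begin{lemma}[Curvature]\label{lem:curv}
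The function $p$ is concave in $B$ and convex in $C$.
If $\lambda>0$ and $B\ne0$, it is strictly convex in $C$.
\end{lemma}

\begin{proof}
The case $\lambda=0$ is a pointwise limit, so let $\lambda>0$.
We have $p(0,C)=0$. Suppose that $B\neq0$, and move $C$ along a segment $C+s\Delta$.
Diagonalizing $A^{-1/2}\Delta A^{-1/2}$ gives
\[
\Tr\big((A+s\Delta)^{-1}B\big)=\sum_j\frac{b_j}{1+s\sigma_j},\qquad b_j\ge0 .
\]
This is a sum of log-convex functions, so it is log-convex.
The denominator $k=d-\lambda\Tr(\lambda I+B+C)^{-1}$ is positive and strictly concave in $C$.
Hence $\log p$, and therefore $p$, is strictly convex in $C$.

If $C\ne0$, concavity in $B$ follows from $p(B,C)=1-p(C,B)$.
Finally, $p(B,0)=\mathbf 1[B\ne0]$ is concave on the positive semidefinite cone.
\end{proof}

The second lemma is the main step.
Write $g(N)=I-(I+N)^{-1}$, and $g(s)=s/(1+s)$ for scalars.

\begin{lemma}[A trace inequality]\label{lem:matrix}
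Let $P_i,N_i,M\succeq0$ satisfy $\sum_iP_i=I$ and $\sum_{j\ne i}N_j\succeq M$ for all $i\in[n]$.
With $m=\Tr M$,
\[
\gamma:=\sum_i\Tr\big((I-P_i)g(N_i)\big)\ge m-5m^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Reduction to projections:}
We use Naimark's dilation.
Let $V\in\R^{nd\times d}$ stack the blocks $P_i^{1/2}$, so that $V^\top V=I$.
Replace $N_i$ by $VN_iV^\top$, $M$ by $VMV^\top$, and $P_i$ by the projection onto the $i$-th block.
Since $g(VNV^\top)=Vg(N)V^\top$, this preserves $\gamma$, $m$ and the hypotheses.
So we may assume that the $P_i$ are mutually orthogonal projections.

\medskip\noindent\textbf{Schur complements:}
Fix $i$ and split the space into the ranges of $P_i$ and $I-P_i$. In this splitting write
\[
N_i=\begin{pmatrix}a&b^\top\\b&c\end{pmatrix},\qquad
F_i=\begin{pmatrix}0&0\\b(I+a)^{-1}&0\end{pmatrix},\qquad
S_i=c-b(I+a)^{-1}b^\top ,
\]
and put $R_i=(I-P_i-F_i)N_i^{1/2}$. Multiplying out gives
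\[
R_iR_i^\top+F_iF_i^\top=\begin{pmatrix}0&0\\0&S_i\end{pmatrix}.
\]
Thus $S_i\succeq0$ and $\Tr S_i=\|R_i\|_F^2+\|F_i\|_F^2$.
The lower right block of $(I+N_i)^{-1}$ is $(I+S_i)^{-1}$, so $\gamma=\sum_i\Tr g(S_i)$.
The scalar function $g$ is subadditive on $[0,\infty)$, and therefore
\begin{equation}\label{eq:gs}
\gamma\ge g(s),\qquad s:=\sum_i\Tr S_i .
\end{equation}

\medskip\noindent\textbf{One change of basis for all $i$:}
We claim that $s\ge m-4m^2$.
Let $F=\sum_iF_i$ and $f=\|F\|_F$.
Since $F_i=F_iP_i$, we have $f^2=\sum_i\|F_i\|_F^2$, and so $\sum_i\|R_i\|_F^2=s-f^2$.
If $f\ge1$, then $s\ge1$ and the claim holds.

Otherwise $Z=(I+F)^{-1}$ exists, and its singular values lie between $1/(1+f)$ and $1/(1-f)$.
From $(I+F)P_i=P_i+F_i$ we get
\[
ZN_i^{1/2}=P_iN_i^{1/2}+ZR_i .
\]
Hence $P_jZN_i^{1/2}=P_jZR_i$ for $j\ne i$.
Using $M\preceq\sum_{i\ne j}N_i$ in the $j$-th term below,
\[
\frac m{(1+f)^2}\le\sum_j\Tr(P_jZMZ^\top P_j)
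\le\sum_j\sum_{i\ne j}\|P_jZR_i\|_F^2\le\frac{s-f^2}{(1-f)^2}.
\]
Since $(1-f)^2/(1+f)^2\ge1-4f$, we obtain $s\ge m-4mf+f^2\ge m-4m^2$, as claimed.

If $m>\frac14$, the lemma follows from $\gamma\ge0$.
Otherwise $h=m-4m^2$ lies in $[0,m]$, and~\eqref{eq:gs} gives $\gamma\ge g(h)\ge h-h^2\ge m-5m^2$.
\end{proof}

The third lemma turns this into a statement about payments.

\begin{lemma}[Gains from adding data]\label{lem:gain}
Let $\lambda>0$ and fix a profile with $k>0$.
Let $N_i,M\succeq0$ satisfy $\sum_{j\ne i}N_j\succeq M$ for all $i$.
Let $\delta_i$ be the change in the payment of seller $i$ when she alone adds $N_i$ to her Gram matrix. Then
\[
\delta:=\sum_i\delta_i\ge y-(5k+1)y^2\qquad\text{whenever }0\le y\le\Tr(A^{-1}M)/k .
\]
\end{lemma}

\begin{proof}
After scaling $M$ down we may assume that $\Tr(A^{-1}M)=ky$. Put
\[
L_0=\lambda A^{-1},\qquad L_i=A^{-1/2}G_iA^{-1/2},\qquad K_i=g(A^{-1/2}N_iA^{-1/2}).
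\]
Then $L_0+\sum_{i\geq1}L_i=I$ and $(A+N_i)^{-1}=A^{-1/2}(I-K_i)A^{-1/2}$.
Let $\pi_i'=\pi_i+\delta_i$. After the deviation, the rivals of seller $i$ receive
\[
1-\pi_i'=\frac{(1-\pi_i)k-\Tr((I-L_i-L_0)K_i)}{k+\Tr(L_0K_i)} .
\]
This shows that $\delta_i\ge0$, and it rearranges to
\begin{equation}\label{eq:gain}
k\delta_i=\Tr\Big(\big[(I-L_i-L_0)+(1-\pi_i')L_0\big]K_i\Big).
\end{equation}

The lemma is trivial if $\delta\ge1$, so let $\delta<1$.
We have $\sum_i(\pi_i'-\delta)_+\le1-\delta$.
If at most one term is positive, this follows from $\pi'_i\le1$.
If at least two are positive, it follows from $\sum_i\pi_i'=1+\delta$.
Hence there is a probability vector $q$ with $(1-\delta)q_i\ge\pi_i'-\delta$, or equivalently $1-\pi_i'\ge(1-\delta)(1-q_i)$.

The matrices $P_i=L_i+q_iL_0$ sum to $I$, and the bracket in~\eqref{eq:gain} dominates $(1-\delta)(I-P_i)$.
Lemma~\ref{lem:matrix}, applied to $A^{-1/2}N_iA^{-1/2}$ and $A^{-1/2}MA^{-1/2}$, now gives
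\[
\delta\ge(1-\delta)h,\qquad h:=y-5ky^2 .
\]
If $h\le0$ there is nothing to prove.
Otherwise $0<h\le y$, and $\delta\ge g(h)\ge h-y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $k=0$.
At least two sellers can supply data, and each of them could win the whole budget at arbitrarily small cost.
Then $\eps\ge2$ and $\alpha<0$. So we have $k>0$.

Fix a nonzero $M\in\Sec$ and a plan $z$ as in~\eqref{eq:secured}.
For $t>0$, let $\delta(t)$ be the sum of the payment changes when the additions are $N_i=tG_i(z_i)$.

\medskip\noindent\textbf{Upper bound on the gains:}
In a linear market, seller $i$ can play $w_i+tz_i$ at extra cost $tc_i(z_i)$. Hence $\delta(t)\le t+\eps$.

In general she can play $(w_i+tz_i)/(1+t)$, at extra cost at most $tc_i(z_i)/(1+t)$.
By Lemma~\ref{lem:curv} and $p(0,C)=0$, she is then paid at least $(\pi_i+\delta_i)/(1+t)$.
Summing over $i$ gives
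\[
\frac{1+\delta(t)}{1+t}-1-\frac t{1+t}\le\eps .
\]
In both cases $\delta(t)\le\beta t+\eps$.

\medskip\noindent\textbf{First inequality in~\eqref{eq:main}:}
Let $\xi=\Tr(A^{-1}M)/k$.
For $\lambda=0$, define $\xi\in(0,\infty]$ as the limit of this ratio when the ridge decreases to zero and the profile is fixed.
Take any $0<\xi'<\xi$ and $y>0$, and put $t=y/\xi'$.
Lemma~\ref{lem:gain}, applied with $tM$ in place of $M$, gives $\delta(t)\ge y-(5k+1)y^2$.
For $\lambda=0$, apply it to all sufficiently small positive ridges and pass to the limit.
Comparing the two bounds on $\delta(t)$,
\[
\frac\beta{\xi'}\ge1-(5k+1)y-\frac\eps y .
\]
The supremum of the right side over $y>0$ is $\alpha\beta$.
Thus $\alpha\xi'\le1$ for all $\xi'<\xi$, and so $\alpha\xi\le1$.
In particular $\xi$ is finite. For $M\succ0$ this forces $A$ to be invertible.

\medskip\noindent\textbf{Second inequality in~\eqref{eq:main}:}
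Since $\lambda\Tr A^{-1}=d-k$, the positive semidefinite matrix $A^{-1/2}(\lambda I+\alpha M)A^{-1/2}$ has trace at most $d$.
By the inequality of arithmetic and geometric means, its determinant is at most $1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

\begin{proof}
By Theorem~\ref{th:main}, $A$ is invertible.
Put $L_i=A^{-1/2}G_i(w_i)A^{-1/2}$ and $N_i=A^{-1/2}G_i(z_i)A^{-1/2}$.
Near $w$ we have $\pi_i=1-\frac1d\Tr(A^{-1}\sum_{j\ne i}G_j)$.
The first-order conditions in the directions $z_i$ and $\pm w_i$ are
\[
\Tr((I-L_i)N_i)\le d\,c_i(z_i),\qquad\Tr((I-L_i)L_i)=d\,c_i(w_i).
\]
Let $Y=\frac12(I-\sum_jL_j^2)=\frac12\sum_j(L_j-L_j^2)\succeq0$. For every $i$,
\[
I-L_i-Y=\tfrac12(I-L_i)^2+\tfrac12\sum_{j\ne i}L_j^2\succeq0 .
\]
Since $\sum_iN_i\succeq I$, we conclude that
\[
d\sum_ic_i(z_i)\ge\sum_i\Tr(YN_i)\ge\Tr Y=\frac d2\sum_ic_i(w_i).\qedhere
\]
\end{proof}

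When $\sum_iN_i=I$, the matrix inequality used here is a case of the Barnum--Knill bound on the error of the pretty good measurement~\cite{bk}.

\section{Proof of Theorem~\ref{th:eq}}\label{app:eq}

We use the following classical result.

\begin{theorem}[Ky Fan~\cite{fan}]\label{th:fan}
Let $K$ be a nonempty compact convex subset of a Euclidean space.
Let $\Psi:K\times K\to\R$ be concave in its first argument and lower semicontinuous in its second, with $\Psi(w,w)\le0$ for all $w$.
Then some $w\in K$ satisfies $\Psi(z,w)\le0$ for all $z\in K$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
Define the Nikaid\^o--Isoda-type function
\[
\Psi(z,w)=\sum_i\big[\pi_i(z_i,w_{-i})-c_i(z_i)+c_i(w_i)\big]-1 .
\]
By Lemma~\ref{lem:curv} it is concave in $z$ and convex in $w$. Moreover,
\begin{equation}\label{eq:psi}
\sum_i\big[u_i(z_i,w_{-i})-u_i(w)\big]=\Psi(z,w)+\mathbf 1[w=0].
\end{equation}

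\noindent\textbf{Part (a) for $\lambda>0$:}
Let $K=\prod_i\{w_i\in W_i:c_i(w_i)\le1\}$.
This set is compact, because a closed convex function with one nonempty bounded sublevel set, here $\{0\}$, has all its sublevel sets bounded.
For fixed $z$, the function $\Psi(z,\cdot)$ is continuous, and~\eqref{eq:psi} gives $\Psi(w,w)\le0$.
Let $w$ be the point given by Theorem~\ref{th:fan}.

We have $w\ne0$, since $\Psi(z,0)>0$ when two sellers supply a small positive amount in $z$.
By~\eqref{eq:psi}, no seller has a profitable deviation of cost at most $1$.
A more expensive deviation has negative payoff, so it is worse than abstaining.
Hence $w$ is an equilibrium.

\medskip\noindent\textbf{Part (a) for $\lambda=0$:}
Let $w\in K$ be a limit of equilibria along a sequence $\lambda\downarrow0$.
Take $M\succ0$ in $\Sec$.
Theorem~\ref{th:main} shows that the Gram matrix $G$ of $w$ has $\det G\ge\det(M/2)>0$.

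For $z_i\in W_i$, the profile $(\frac12(w_i+z_i),w_{-i})$ has Gram matrix at least $G/2$.
Payments are jointly continuous in the ridge and the profile wherever the Gram matrix is invertible.
Passing to the limit therefore gives $u_i(\frac12(w_i+z_i),w_{-i})\le u_i(w)$.
By concavity, $u_i(z_i,w_{-i})\le u_i(w)$.

\medskip\noindent\textbf{Part (b):}
At least two sellers are active in every equilibrium.
Indeed, $0$ is not an equilibrium, and a lone seller could halve her intensities, lower her cost and keep the whole budget.

Let $w,w'$ be equilibria with midpoint $\bar w$.
Put $\Delta_i=G_i(w_i)-G_i(w_i')$ and $\Delta=\sum_i\Delta_i$. Then
\[
0=\Psi(\bar w,\bar w)\le\tfrac12\Psi(\bar w,w)+\tfrac12\Psi(\bar w,w')\le0 ,
\]
so the convexity inequality is an equality for each term of $\Psi$.
Strict convexity in Lemma~\ref{lem:curv} gives $\Delta-\Delta_i=0$ for each of the $r\ge2$ sellers with $\bar w_i\ne0$.
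All other sellers have $\Delta_i=0$.
Hence $\Delta=r\Delta$, so $\Delta$ and all the $\Delta_i$ vanish.

\medskip\noindent\textbf{Part (c):}
The right side of~\eqref{eq:psi} is convex in $w$, because $0$ is an extreme point of the orthant.
By Jensen's inequality, its value at $\frac1T\sum_tw^t$ is at most $\frac1T\sum_ir_i$ for every $z$.
\end{proof}

\section{Proof of Theorem~\ref{th:char}}\label{app:char}

\begin{proof}
Fix a spanning dataset $\mu$, with $G$, $A$ and $k$ as in~\eqref{eq:score}, and a point $x$ of $\mu$.
Let experiment $1$ be the point $x$ with weight $\mu(x)$, and let experiment $2$ be the rest of $\mu$.
Their Gram matrices $H_1,H_2$ are linearly independent, since $H_1$ has rank one and $H_1+H_2$ has rank $d\ge2$.
Give the experiments the unit costs $a_e=\Tr(A^{-1}H_e)/k>0$, so that $a_1+a_2=1$.

Consider $n\ge2$ identical sellers with this menu.
Sharing $\mu$ equally among them secures $(1-1/n)G$.
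Let $s^n\in\R^2_{\geq0}$ be the total intensities in an equilibrium provided by the hypothesis.

\medskip\noindent\textbf{The equilibria converge to $\mu$:}
Write $A(s)=\lambda I+s_1H_1+s_2H_2$. If $s\geq0$ and $a\cdot s\le1$, then
\[
\Tr(A^{-1}A(s))=d-k+k\,a\cdot s\le d .
\]
Hence $\det A(s)\le\det A$, with equality only if $A(s)=A$, that is, only if $s=\mathbf1:=(1,1)$.

Equilibrium payoffs are nonnegative and the payout is at most $1$, so $a\cdot s^n\le1$.
By hypothesis, $\det A(s^n)\ge\det(\lambda I+(1-1/n)G)$, which tends to $\det A$.
Compactness now gives $s^n\to\mathbf1$.

\medskip\noindent\textbf{Prices equal costs in the limit:}
Let $b_e(s)$ be the price under $v$ of one unit of experiment $e$ when the total intensities are $s$.
It is continuous on the open quadrant.

For each $n$, choose a seller with the smallest sum of intensities.
Her intensities tend to zero, and so does her payoff.
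If she switches to supplying only $t>0$ units of experiment $e$, her payoff tends to $t\,(b_e(\mathbf1+t\mathbf e_e)-a_e)$, where $\mathbf e_e$ is the $e$-th unit vector.
This limit must be at most zero.
Letting $t\downarrow0$ gives $b_e(\mathbf1)\le a_e$ for $e=1,2$.

The sum of all equilibrium payoffs is $s^n\cdot(b(s^n)-a)\ge0$.
In the limit, $b_1(\mathbf1)+b_2(\mathbf1)\ge a_1+a_2$.
Therefore $b_1(\mathbf1)=a_1$, which says that $\mu(x)v(x,\mu)=\mu(x)\,x^\top A^{-1}x/k$.
\end{proof}

\end{document}
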